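\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{Vec}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\bdiag}{bdiag}
\newcommand{\K}{\mathcal K}
\newcommand{\bs}{\mathbf s}
\newcommand{\bc}{\mathbf c}

\title{Steady-State Uncertainty in Federated Granger Causality Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Granger causality learning estimates dependencies between clients through coupled client and server gradient steps. Mohanty, Mohamed and Gebraeel (2026) showed that, under moment closures and a contraction condition, the covariances propagated by these steps reach a unique steady state with no explicit contribution from the initial covariances. Their proof combines six covariance calculations, five gain limits and a convolution estimate. We prove the same theorem, starting from the gradient updates, with one covariance identity and one inequality. The idea is to treat the client's message as a third state variable that stays unchanged during a round. The resulting formula also shows that, without regularization, the contraction condition can hold only when there are two clients and the other client's state is scalar. Our proof allows a ridge penalty, with which the condition can hold in every dimension.
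\end{abstract}

\section{Introduction}

When the components of a dynamical system belong to different parties, the influence of one component on another has to be learned without pooling their measurements. \citet{fedgc} do this by letting each client correct its local state estimate while a server fits the cross-client transition blocks. The fitted blocks are random, both because the data are noisy and because training starts from a random point.

\citet{mmg}, abbreviated MMG below, separate these two effects. Their main result (Theorems~6.5 and~6.6, built on Proposition~6.4) says that the propagated covariances converge and that the explicit contribution of the initialization dies out. To reach it, they expand each variance and cross-covariance separately, find the limit of each gain matrix, stack the results and unroll the error recursion.

We show that these expansions can be avoided. The paper is arranged around three questions:

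\smallskip
\noindent\textbullet{} \textbf{Propagation:} Can all the covariance recursions be obtained at once?\\
\textbullet{} \textbf{Impact:} How little is then needed to reach the steady state?\\
\textbullet{} \textbf{Scope:} When can the contraction condition hold?

\medskip
\noindent\textbf{Main Contributions:}
\begin{enumerate}[label=\textbf{(\arabic*)},nosep,leftmargin=2em]
\item We obtain the closed covariance system from the rule $\Var(Gz)=G\Var(z)G^\top$. This replaces Proposition~5.2, Lemmas~5.3--5.5 and Theorems~5.7--5.8 of MMG. Its coefficients are polynomials in convergent inputs, so the gain limits of their Proposition~6.1 are not needed.
\item We deduce the steady-state theorem from a one-step inequality, with no convolution sum. The whole proof is in Appendices~\ref{pf:closed} and~\ref{pf:main} and uses no result of MMG.
\item As a by-product, we show that the contraction condition is very restrictive for the unregularized updates, and give a regularized setting where it holds. The main proof does not use this part.
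\end{enumerate}

\section{Related Work}

The closest work is MMG, whose proof is the only earlier one we know. The theorem, the closures and the choice of tracked covariances are theirs. \citet[Theorem~5.4]{fedgc} had already stacked the client and server parameters into one linear recursion for point estimates. That stack omits the client's message, so its covariance does not contain the server--message covariance that MMG track. Covariance analyses of other constant-step recursions, such as linear stochastic approximation \citep{mou} and federated methods with control variates \citep{tang}, do not treat this system.

Our tools are classical. Appending an unchanged copy of a variable, so that one covariance equation carries all its correlations, is used in fixed-point smoothing \citep{anderson} and stochastic cloning \citep{mourikis}. The stability of a contraction under vanishing perturbations goes back to \citet{ostrowski}, and the device of subtracting a constant from the error is standard \citep[Section~2.2]{polyak}. In adaptive estimation it is well known that parameter convergence needs excitation \citep{boyd} and that leakage stabilizes unexcited directions \citep[see][]{nascimento}. What we add is the observation that one augmentation reproduces the MMG system exactly, closures included. Most of the saving comes from that step.

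\section{Preliminaries}

\textbf{State Space Model.} There are $M\ge2$ clients. Client $n$ has a latent state in $\mathbb R^{p_n}$, measurements $y_n^t\in\mathbb R^{d_n}$ and a local state estimate $\hat h_{n,c}^t$. The transition block $A_{nn}$ and observation block $C_{nn}$ are known. The off-diagonal blocks $A_{mn}$ encode Granger causality and are estimated by $\hat A_{mn}^t$. We fix a client $m$, write $y^t=y_m^t$, and gather the other clients into
\[
W^t=[\hat A_{mn}^t]_{n\ne m}\in\mathbb R^{p_m\times k},\qquad
x^t=\col(\hat h_{n,c}^t)_{n\ne m}\in\mathbb R^k,\qquad k=\sum_{n\ne m}p_n .
\]

\noindent\textbf{Client Model.} The client holds $\theta^t\in\mathbb R^{p_m\times d_m}$ and sends the augmented state $\hat h_{m,c}^t+u^t$. We call $u^t=\theta^ty^t$ the \textbf{message}. The local loss is $L_c=\|y^{t+1}-C_{mm}A_{mm}(\hat h_{m,c}^t+\theta y^t)\|_2^2$.

\smallskip
\noindent\textbf{Server Model.} The part of the server loss that involves $\theta$ and $W$ is
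\[
L_s=\|A_{mm}\theta y^t-Wx^t\|_2^2+\lambda\|W\|_F^2,\qquad \lambda\ge0 .
\]
MMG analyze $\lambda=0$. Allowing $\lambda>0$ does not change the proof.

\smallskip
\noindent\textbf{Updates.} With positive learning rates, the client subtracts $\eta_1\nabla_\theta L_c+\eta_2\nabla_\theta L_s$ and the server subtracts $\gamma\nabla_WL_s$. This gives
\begin{align}
\theta^{t+1}&=\theta^t-2S\theta^t\,y^ty^{t\top}+2\eta_2A_{mm}^\top W^tx^t\,y^{t\top}+b^t,\label{eq:client}\\
W^{t+1}&=(1-2\gamma\lambda)W^t+2\gamma\,(A_{mm}u^t-W^tx^t)\,x^{t\top},\label{eq:server}
\end{align}
where
\begin{align*}
S&=\eta_1(C_{mm}A_{mm})^\top C_{mm}A_{mm}+\eta_2A_{mm}^\top A_{mm},\\
b^t&=2\eta_1(C_{mm}A_{mm})^\top(y^{t+1}-C_{mm}A_{mm}\hat h_{m,c}^t)\,y^{t\top}.
\end{align*}

\section{Sources of Uncertainty}

\textbf{Sources.} Randomness enters through the data (\emph{aleatoric}) and through $(\theta^0,W^0)$ (\emph{epistemic}). Put $v^t=\vect(\theta^t)$ and $a^t=\vect(W^t)$, so that $a^t$ stacks the vectors $a_{mn}^t=\vect(\hat A_{mn}^t)$. Table~\ref{tab:notation} lists the moments we use, all assumed finite. The \textbf{tracked covariances} and the \textbf{inputs} are, respectively,
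\[
\bs^t=(\Sigma_\theta^t,\Sigma_A^t,\Gamma^t,\Psi^t),\qquad
\pi^t=(x^t,\mu^t,\Sigma_y^t,\bar\theta^t,\Omega^t,E^t).
\]
We view $\bs^t$ in the vector space of all quadruples of matrices of these shapes whose second entry is block diagonal. Listing its coordinates gives the stacked vector $\bs_m^t$ of MMG.

\begin{table}[ht]
\centering
\caption{Moments for a Fixed Client $m$}\label{tab:notation}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Tracked} & \textbf{Definition} & \textbf{Input} & \textbf{Definition}\\
\midrule
$\Sigma_\theta^t$ & $\Var(v^t)$ & $\mu^t,\ \Sigma_y^t$ & $\mathbb E[y^t],\ \Var(y^t)$\\
$\Sigma_A^t$ & block diagonal, blocks $\Sigma_{A_{mn}}^t=\Var(a_{mn}^t)$ & $\bar\theta^t$ & $\mathbb E[\theta^t]$\\
$\Gamma^t$ & $\Cov(a^t,u^t)$ & $\Omega^t$ & $\Cov(v^t,y^t)$\\
$\Psi^t$ & $\Cov(a^t,v^t)$ & $E^t$ & $\Cov(a^{t+1},u^{t+1}-u^t)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Assumptions.} As in MMG, covariances are carried from one round to the next by bilinearity, subject to the first four rules below. The fifth concerns the limit.

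\smallskip
\noindent\textbf{(A1) \textit{Local States}.} Every $\hat h_{n,c}^t$ is deterministic.

\smallskip
\noindent\textbf{(A2) \textit{Server Blocks}.} $\Cov(a_{mn}^t,a_{mr}^t)=0$ for $n\ne r$. Thus $\Var(a^t)=\Sigma_A^t$.

\smallskip
\noindent\textbf{(C1) \textit{Frozen Gains}.} In \eqref{eq:client}, the terms $y^ty^{t\top}$, $y^{t\top}$ and $b^t$ are frozen at their means.

\smallskip
\noindent\textbf{(C2) \textit{First-Order Closure}.} In $\Var(u^t)$ and $\Cov(v^t,u^t)$, the product $u^t=\theta^ty^t$ is replaced by its linearization, which up to a constant is $\theta^t\mu^t+\bar\theta^ty^t$.

\smallskip
\noindent\textbf{(C3) \textit{Convergent Inputs}.} The sequence $\pi^t$ has a limit $\pi=(x,\mu,\Sigma_y,\bar\theta,\Omega,E)$.

\begin{remark}
These conditions add nothing to those of MMG's Proposition~6.4. For $\Cov(v^t,u^t)$, MMG use a Gaussian closure. It agrees with (C2), because the discarded term $(\theta^t-\bar\theta^t)(y^t-\mu^t)$ contributes only third central moments, which vanish for Gaussian vectors. Their Assumption~(A4) and Proposition~6.4 require the first five inputs to converge. Given this, \eqref{eq:master} below shows that convergence of $E^t$ is equivalent to convergence of the forcing term, which their theorem uses. Their Proposition~6.2 assumes $E^t\to0$.
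\end{remark}

\section{Uncertainty Propagation}

Once the message is counted as a variable, both updates are affine. We therefore regard a round as the map
\[
(v^t,a^t,u^t)\longmapsto(v^{t+1},a^{t+1},u^t),
\]
which \textbf{leaves the message unchanged}. Its linear part and the covariance of its argument will be
\[
G=\begin{pmatrix}H&P&0\\0&D&B\\0&0&I\end{pmatrix},\qquad
V=\begin{pmatrix}\Sigma_\theta&\Psi^\top&\Lambda\\ \Psi&\Sigma_A&\Gamma\\ \Lambda^\top&\Gamma^\top&\Sigma_h\end{pmatrix},
\]
where, with $J=\mu^\top\otimes I_{p_m}$,
\begin{align*}
H&=I-2(\Sigma_y+\mu\mu^\top)\otimes S, & P&=2\eta_2(\mu x^\top)\otimes A_{mm}^\top,\\
D&=\bigl(I_k-2\gamma(\lambda I_k+xx^\top)\bigr)\otimes I_{p_m}, & B&=2\gamma\,x\otimes A_{mm},\\
\Lambda&=\Sigma_\theta J^\top+\Omega\bar\theta^\top, &
\Sigma_h&=\begin{pmatrix}J&\bar\theta\end{pmatrix}
\begin{pmatrix}\Sigma_\theta&\Omega\\ \Omega^\top&\Sigma_y\end{pmatrix}
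\begin{pmatrix}J&\bar\theta\end{pmatrix}^{\!\top}.
\end{align*}
Write $G_t,V_t$ for these matrices evaluated at $(\pi^t,\bs^t)$. For a matrix $X$ partitioned like $V$, let $\Pi(X)=(X_{11},\bdiag X_{22},X_{23},X_{21})$, where $\bdiag$ keeps the diagonal blocks indexed by $n\ne m$.

\begin{proposition}[\textbf{One-Round Covariance Identity}]\label{prop:closed}
Under \textbf{(A1)}, \textbf{(A2)}, \textbf{(C1)} and \textbf{(C2)},
\begin{equation}\label{eq:master}
\bs^{t+1}=\Pi\bigl(G_tV_tG_t^\top\bigr)+(0,0,E^t,0).
\end{equation}
The right side is an affine function $\K_t\bs^t+\bc_t$ whose coefficients are fixed polynomials in $\pi^t$. Under \textbf{(C3)}, the limits $\K=\lim_t\K_t$ and $\bc=\lim_t\bc_t$ therefore exist.
\end{proposition}

For $\lambda=0$, this is the system of MMG with the same operator $\K_t$. Appendix~\ref{app:match} displays the correspondence for readers who wish to compare.

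\section{Steady-State Impact}

The next statement contains Theorems~6.5 and~6.6 of MMG. It holds for any norm on the space of tracked covariances, with the induced norm (or any compatible norm) on operators.

\begin{theorem}[\textbf{Steady State of Server and Client Uncertainty}]\label{thm:main}
In the setting of Proposition~\ref{prop:closed}, assume \textbf{(C3)}, or only that $\K_t\to\K$ and $\bc_t\to\bc$. Suppose that for some $T<\infty$ and $0<q<1$,
\begin{equation}\label{eq:contract}
\|\K_t\|\le q\qquad\text{for all }t\ge T .
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The operator $I-\K$ is invertible, and $\bs^\infty=(I-\K)^{-1}\bc$ is the unique solution of $\bs=\K\bs+\bc$.
\item For every $\bs^0$, we have $\bs^t\to\bs^\infty$. Hence each $\Sigma_{A_{mn}}^t$ and $\Sigma_\theta^t$ converge to the corresponding components of $\bs^\infty$, which depend only on $\K$ and $\bc$.
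\item Both $\K_{t-1}\cdots\K_T\bs^T$ and $\K_{t-1}\cdots\K_0\bs^0$ tend to zero. So does the explicitly propagated contribution of each of $\Sigma_{A_{mn}}^0$ and $\Sigma_\theta^0$.
\end{enumerate}
\end{theorem}

\section{Scope of the Contraction Condition}

In this section \textbf{(C3)} holds, and $H,P,D,B,J$ are evaluated at the limit $\pi$. When $\lambda=0$, update \eqref{eq:server} leaves $W^tw$ unchanged for every $w$ orthogonal to $x^t$. Since $x^t$ converges, the limiting system has a conserved quantity whenever $k\ge2$.

\begin{proposition}[\textbf{Unit Eigenvalue without Regularization}]\label{prop:unit}
If $\lambda=0$ and $k\ge2$, then $I-\K$ is singular. Consequently, \eqref{eq:contract} fails in every norm.
\end{proposition}

The theorem of MMG is thus a valid implication, but \textbf{its hypothesis can hold only if $M=2$ and the other client has a scalar state}. Their experiments with $p_n=2$ fall outside it. This does not contradict their empirical findings: they report using regularized losses, and filtered states need not converge in practice. The next result shows that \eqref{eq:contract} can hold in the scalar case, and in every dimension once $\lambda>0$.

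\begin{proposition}[\textbf{Contraction for Centered Data}]\label{prop:ridge}
Suppose that $\mu=0$, that $\Sigma_y$ and $S$ are positive definite, that $\|\Sigma_y\|_2\|S\|_2<1$, and that $\gamma(\lambda+\|x\|_2^2)<1$. If $\lambda>0$, or if $k=1$ and $x\ne0$, then \eqref{eq:contract} holds in a suitable norm.
\end{proposition}

\section{Limitations}

Like the original, Theorem~\ref{thm:main} concerns the closed system defined by (A2), (C1) and (C2). It does not bound the distance between that system and the exact covariances of the algorithm. It also takes the inputs $\bar\theta^t$, $\Omega^t$ and $E^t$ as given. These may depend on the initialization, which is why only the explicit contribution of the initial covariances is shown to vanish.

\appendix

\section{Proofs}

\subsection{Proposition \ref{prop:closed}}\label{pf:closed}
\begin{proof}
Let $z^t=\col(v^t,a^t,u^t)$. Since $\theta\mu=Jv$, rule (C2) replaces $u$ by $Jv+\bar\theta y$ and so gives $\Cov(v,u)=\Lambda$ and $\Var(u)=\Sigma_h$ at time $t$. Together with (A2), this says that $\Var(z^t)=V_t$.

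Vectorize \eqref{eq:client} and \eqref{eq:server} using $\vect(XYZ)=(Z^\top\otimes X)\vect(Y)$. By (A1) and (C1), the coefficients are deterministic and
\[
\col(v^{t+1},a^{t+1},u^t)=G_tz^t+\text{constant}.
\]
This vector has covariance $G_tV_tG_t^\top$. Reading off blocks,
\[
\Pi(G_tV_tG_t^\top)=\bigl(\Sigma_\theta^{t+1},\ \Sigma_A^{t+1},\ \Cov(a^{t+1},u^t),\ \Psi^{t+1}\bigr).
\]
The third entry is $\Gamma^{t+1}-E^t$ by the definition of $E^t$, which proves \eqref{eq:master}.

Finally, $\Pi$ is linear, $V_t$ is affine in $\bs^t$, and $G_t$ does not involve $\bs^t$. All their coefficients are polynomials in $\pi^t$, and so converge when $\pi^t$ does.
\end{proof}

\subsection{Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
(i) Letting $t\to\infty$ in \eqref{eq:contract} gives $\|\K\|\le q<1$. So $I-\K$ is injective, and hence invertible.

(ii) The map $f_t(\bs)=\K_t\bs+\bc_t$ is $q$-Lipschitz for $t\ge T$, and $f_t(\bs^\infty)\to\bs^\infty$. Given $\varepsilon>0$, choose $N\ge T$ with $\|f_t(\bs^\infty)-\bs^\infty\|\le(1-q)\varepsilon$ for all $t\ge N$. For these $t$, the triangle inequality gives
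\[
\|\bs^{t+1}-\bs^\infty\|-\varepsilon\ \le\ q\,\bigl(\|\bs^t-\bs^\infty\|-\varepsilon\bigr).
\]
Thus $\|\bs^t-\bs^\infty\|\le\varepsilon+q^{t-N}\|\bs^N-\bs^\infty\|$. Let $t\to\infty$ and then $\varepsilon\to0$.

(iii) For every $\mathbf e$, we have $\|\K_{t-1}\cdots\K_T\mathbf e\|\le q^{t-T}\|\mathbf e\|\to0$. Take $\mathbf e=\bs^T$, or take the image under $\K_{T-1}\cdots\K_0$ of $\bs^0$ or of any one of its components.
\end{proof}

\subsection{Proposition \ref{prop:unit}}
\begin{proof}
Since $k\ge2$, there is $w\ne0$ with $w^\top x=0$. Put $L=w^\top\otimes I_{p_m}$. Then $LB=0$, and $LD=L$ because $\lambda=0$. By \eqref{eq:master}, the $\Gamma$-component of $\K\bs$ is $D\Gamma+BJ\Sigma_\theta J^\top$. The nonzero linear map $\ell(\bs)=L\Gamma$ therefore satisfies $\ell\circ(I-\K)=0$, so $I-\K$ is singular. By Theorem~\ref{thm:main}(i), condition \eqref{eq:contract} cannot hold.
\end{proof}

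\subsection{Proposition \ref{prop:ridge}}
\begin{proof}
The matrices $H$ and $D$ are symmetric. The eigenvalues of $H$ are $1-2\sigma\tau$, where $\sigma$ and $\tau$ range over those of $\Sigma_y$ and $S$. The eigenvalues of $D$ are $1-2\gamma(\lambda+\|x\|_2^2)$ and, if $k\ge2$, also $1-2\gamma\lambda$. The hypotheses thus give $\beta:=\max(\|H\|_2,\|D\|_2)<1$.

Since $\mu=0$, both $P$ and $J$ vanish, and the linear part of \eqref{eq:master} has the limit
\[
\K\bs=\bigl(H\Sigma_\theta H^\top,\ \bdiag(D\Sigma_AD^\top+D\Gamma B^\top+B\Gamma^\top D^\top),\ D\Gamma,\ D\Psi H^\top\bigr).
\]
Choose $\kappa>0$ with $q_0:=\beta+2\kappa\|B\|_2<1$, and set
\[
\|\bs\|=\|\Sigma_\theta\|_F+\kappa\|\Sigma_A\|_F+\|\Gamma\|_F+\|\Psi\|_F .
\]
The map $\bdiag$ does not increase the Frobenius norm, so $\|\K\bs\|\le q_0\|\bs\|$. As $\K_t\to\K$, condition \eqref{eq:contract} holds for any $q\in(q_0,1)$ and a large enough $T$.
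\end{proof}

\section{Agreement with the Original Recursions}\label{app:match}

This appendix is not needed for the proof. It confirms that \eqref{eq:contract} is the hypothesis of MMG and that $\bs^\infty$ is their steady state. Multiplying out \eqref{eq:master}, with everything on the right evaluated at time $t$, gives
\begin{align*}
\Gamma^{t+1}&=D\Gamma+B\Sigma_h+E,\\
\Psi^{t+1}&=D\Psi H^\top+D\Sigma_AP^\top+B\Lambda^\top H^\top+B\Gamma^\top P^\top,\\
\Sigma_A^{t+1}&=\bdiag\bigl(D\Sigma_AD^\top+B\Sigma_hB^\top+D\Gamma B^\top+B\Gamma^\top D^\top\bigr),\\
\Sigma_\theta^{t+1}&=H\Sigma_\theta H^\top+P\Sigma_AP^\top+H\Psi^\top P^\top+P\Psi H^\top .
\end{align*}
Let $\lambda=0$. In the notation of MMG, $D$ has diagonal blocks $D_n^t$ and off-diagonal blocks $-2\gamma F_{mnr}^t$. The blocks of $B$ are $2\gamma B_{mn}^t$, those of $P$ are $\bar P_{mn}^t$, and $H=\bar H_m^t$. The four lines are then, block by block, their Lemma~5.3, Lemma~5.4, Theorem~5.7 and Theorem~5.8 with mean gains. Our $\Lambda$ and $\Sigma_h$ are the expressions in their Proposition~5.2 (Gaussian case) and Lemma~5.5.

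\end{document}
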